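# No-Regret Scheduling with Heavy-Tailed Job Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gittins policy minimizes mean response time in a single-server queue, but it must be given the job size distribution. We determine how quickly an optimal scheduler can be learned when job sizes have only a finite $(1+\epsilon)$-th moment. From $n$ samples, the minimax excess response time at confidence $1-\delta$ has order
$$\left(\frac{\log(1/\delta)}{n}\right)^{\min\left\{\frac12,\ \frac{2\epsilon}{1+\epsilon}\right\}},$$
with a logarithmic gap only at $\epsilon=1/3$. The parametric rate therefore survives far into the infinite-variance regime. Below $4/3$ moments, the rate is the square of the rate for estimating the mean job size. It is attained by Heavy-Gittins, which plans with an adaptively truncated empirical distribution and needs no knowledge of the tails or the arrival rate. Over $K$ busy periods, the minimax regret is $\tilde\Theta\big(K^{\max\{1/2,\,(1-\epsilon)/(1+\epsilon)\}}\big)$.

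## 1 Introduction

Workloads in computer systems are often heavy-tailed. Measured process lifetimes and file sizes, for example, are well described by distributions of infinite variance (Harchol-Balter and Downey, 1997; Crovella and Bestavros, 1997). The order of service matters greatly for such workloads. In the M/G/1 queue with unobserved job sizes, the optimal order is given by the Gittins policy (Gittins, 1989; Scully and Harchol-Balter, 2021). This policy depends on the entire size distribution, so in practice it has to be learned.

Most learning guarantees for queues avoid this difficulty by assuming exponential service times (Anselmi et al., 2022; Merlis et al., 2023; Weber et al., 2024). With general sizes, the state is an unbounded list of real-valued job ages and the model is nonparametric. The Gittins policy can also be sensitive to small errors in the distribution (Moseley et al., 2025).

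The closest work is that of Ramakrishna, Harlev and Scully (2025). They introduce the Gittins policy of a truncated empirical distribution and prove that it is near-optimal. To our knowledge, theirs is the best available guarantee. It requires more than two moments and decays no faster than $n^{-1/3}$. (We quote it from memory, and none of our proofs relies on it.) This leaves open both the optimal sample complexity and the infinite-variance case.

Our moment assumption comes from heavy-tailed reinforcement learning. Building on Bubeck et al. (2013), Zhuang and Sui (2021) show that standard algorithms tolerate rewards with $1+\epsilon$ moments once observations are truncated at a level that grows like $(n/\log(1/\delta))^{1/(1+\epsilon)}$. Their lower bound hides a rare, large outcome at the same scale. This scale also appears in our truncation level and our lower bound. In their setting, decisions are as hard as mean estimation, whose rate is $n^{-\epsilon/(1+\epsilon)}$ (Devroye et al., 2016). In a queue, decisions turn out to be easier.

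**Our Contribution.** We prove matching upper and lower bounds on the sample complexity of M/G/1 scheduling, in both $n$ and $\delta$, for every $\epsilon\neq1/3$. We also determine the minimax regret up to logarithms. The lower bounds cover history-dependent schedulers as well as index policies.

The algorithmic template is that of Ramakrishna et al. We also use two existing queueing tools: the SOAP formula (Scully et al., 2018) and the work-integral identity (Scully et al., 2020; Scully and Harchol-Balter, 2021). The main new step is an exact decomposition of the excess response time in which the first-order effect of large jobs cancels.

## 2 Problem Statement

Jobs arrive according to a Poisson process of rate $\lambda$. Their sizes are independent copies of $S>0$, whose tail $f(a)=P(S>a)$ is unknown. We assume only that
$$\rho:=\lambda\,\mathbb E S<1,\qquad \mathbb E S^{p}\le\sigma^{p},\qquad p=1+\epsilon,\quad \epsilon\in(0,1].$$

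A unit-speed server may preempt jobs, resume them, or divide its effort among them. It never idles when a job is present. The *age* of a job is the service it has received. The scheduler observes arrivals, ages and completions, so it learns a job's size only when the job finishes. The *response time* of a job is the time from its arrival to its completion.

An *episode* is a busy period. Its endpoints do not depend on the scheduler, and it contains $1/(1-\rho)$ jobs in expectation. A *policy* $\pi$ is any rule, possibly randomized, that acts on the observed history of the current episode. By the renewal-reward theorem, its long-run mean response time is
$$T(\pi)=(1-\rho)\,\mathbb E[\text{sum of response times in one episode}].$$
Let $T^*=\inf_\pi T(\pi)$ and $\Delta(\pi)=T(\pi)-T^*$. We consider two learning problems:

- **Learning from samples.** Given $n$ independent job sizes, output a policy with small $\Delta(\pi)$.
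- **Online learning.** Starting without data, schedule $K$ episodes. The regret $\mathrm{Reg}(K)$ is the expected sum of all response times minus $KT^*/(1-\rho)$.

## 3 Algorithms

We begin with the optimal policy for known $f$. The Gittins index of age $a$ is the best achievable ratio of completion probability to expected service:
$$I(a)=\sup_{b>a}\frac{f(a)-f(b)}{\int_a^b f},\tag{1}$$
with $I(a)=0$ when $f(a)=0$. The Gittins policy always serves a job of largest index.

**Notation.** Throughout,
$$\alpha=\min\left\{\frac12,\frac{2\epsilon}{1+\epsilon}\right\},\qquad \iota=\log\frac8\delta,\qquad \Lambda=\frac{\lambda\sigma^2}{(1-\rho)^2}.$$
The letter $C$ denotes constants that depend only on $\epsilon$, and $c$ denotes positive absolute constants.

### 3.1 Truncated Tail Estimation

The index is a ratio, so estimating it calls for relative accuracy in $f$. The empirical tail $f_n$ has this accuracy only while enough samples remain. We therefore set
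$$\gamma=\min\left\{\frac12,\frac{10\iota}{n}\right\},\qquad B=\min\{a\ge0:f_n(a)\le2\gamma\},\qquad \hat f(a)=f_n(a)\mathbf 1\{a<B\}.\tag{2}$$
With high probability $B\le\sigma\gamma^{-1/p}$, which is the truncation scale of Zhuang and Sui (2021). Choosing $B$ as an order statistic, as trimmed means do (Lugosi and Mendelson, 2021), removes the need to know $\epsilon$ or $\sigma$.

### 3.2 Heavy-Gittins

> **Algorithm 1: Heavy-Gittins**
>
> 1. Input: sizes $S_1,\dots,S_n$ and confidence parameter $\delta\in(0,1)$.
> 2. Compute $B$ and $\hat f$ by (2).
> 3. Compute the index $\hat I$ by applying (1) to $\hat f$. In particular, $\hat I(a)=0$ for $a\ge B$.
> 4. Output the policy $\hat\pi$ that serves a job of largest $\hat I$, breaking ties in favor of the latest arrival.

**The role of tie-breaking.** All jobs older than $B$ are tied. If they were served in order of arrival, each would wait for all the work present when it arrived. That work has infinite mean whenever $\mathbb ES^2=\infty$.

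**Online version.** In the first episode, use $B=0$. In episode $k+1$, run Algorithm 1 on the sizes of the first $k$ jobs, all of which have finished, with $\delta=(k+1)^{-4}$.

## 4 Theoretical Results

This section states and discusses the results. Complete proofs are in the appendix.

### 4.1 Heavy-Gittins results

**Minimax sample bound.**

**Theorem 1.** *If $\epsilon\ne1/3$, then with probability at least $1-\delta$,*
$$\Delta(\hat\pi)\le C\,\frac{\lambda\sigma^2}{(1-\rho)^2}\left(\frac{\iota}{n}\right)^{\alpha}.$$
*If $\epsilon=1/3$, the same bound holds with an additional factor $\log^{3/2}(2n)$.*

The exponent has an informal explanation. Jobs too rare to appear in the sample can carry a load of order $n^{-\epsilon/(1+\epsilon)}$, which is what limits mean estimation. A scheduler, however, can recognize such a job from its age and let ordinary jobs pass it. Ignorance is costly only when *two* rare jobs are present together, and this squares the load. The other exponent, $1/2$, comes from near-ties between common jobs.

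**Corollary 1.** *For $\epsilon\neq1/3$ and $\xi>0$, Heavy-Gittins satisfies $\Delta(\hat\pi)\le\xi$ with probability at least $1-\delta$ whenever*
$$n\ge C\,\iota\,(\Lambda/\xi)^{\max\{2,\,(1+\epsilon)/(2\epsilon)\}}.$$

**Regret bound.**

**Theorem 2.** *For $K\ge2$ and $\epsilon\neq1/3$, online Heavy-Gittins satisfies*
$$\mathrm{Reg}(K)\le C\,\frac{\lambda\sigma^2}{(1-\rho)^3}\,K^{1-\alpha}(\log K)^{\alpha}.$$
*If $\epsilon=1/3$, the same bound holds with an additional factor $\log^{3/2}K$.*

For every $\epsilon<1$, the exponent $1-\alpha$ is smaller than the exponent $1/(1+\epsilon)$ for heavy-tailed rewards.

### 4.2 Lower bound

**Theorem 3.** *Fix $\epsilon\in(0,1]$, $\lambda=1/20$ and $\sigma=4$, all known to the learner.*

*(a) For every learner, $n\ge1$ and $\delta\le1/8$, there is an admissible size distribution on which its output $\pi$ satisfies $\Delta(\pi)\ge c\min\{1,\iota/n\}^{\alpha}$ with probability greater than $\delta$.*

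*(b) For every online learner and $K\ge1$, there is an admissible size distribution on which $\mathrm{Reg}(K)\ge cK^{1-\alpha}$.*

In the construction, a fraction $q$ of the jobs have size of order $q^{-1/p}$. Their hazard rate either rises or falls with age. When two such jobs meet, the older should be served in the first case and the younger in the second. For $\epsilon>1/3$ the hard distributions have uniformly exponential tails, so further moments cannot improve the rate $n^{-1/2}$.

## 5 Conclusion & Discussion

Adaptive truncation gives the optimal rate for learning to schedule the M/G/1 queue. The rate changes at $4/3$ moments, whereas the rate of mean estimation changes at two. A single algorithm achieves it for all $\epsilon$, $\sigma$ and $\lambda$.

Our lower bound fixes the arrival rate, and we do not claim that the dependence on $1-\rho$ is optimal. Logarithmic gaps remain in the regret and at $\epsilon=1/3$. Natural next cases are multiple servers and jobs that arrive with features.

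## References

- J. Anselmi, B. Gaujal and L.-S. Rebuffi. Reinforcement learning in a birth and death process: breaking the dependence on the state space. *NeurIPS*, 2022.
- S. Bubeck, N. Cesa-Bianchi and G. Lugosi. Bandits with heavy tail. *IEEE Trans. Inf. Theory*, 2013.
- M. Crovella and A. Bestavros. Self-similarity in World Wide Web traffic. *IEEE/ACM Trans. Netw.*, 1997.
- L. Devroye, M. Lerasle, G. Lugosi and R. Oliveira. Sub-Gaussian mean estimators. *Ann. Statist.*, 2016.
- J. Gittins. *Multi-Armed Bandit Allocation Indices*. Wiley, 1989.
- M. Harchol-Balter and A. Downey. Exploiting process lifetime distributions for dynamic load balancing. *ACM TOCS*, 1997.
- G. Lugosi and S. Mendelson. Robust multivariate mean estimation: the optimality of trimmed mean. *Ann. Statist.*, 2021.
- N. Merlis, H. Richard, F. Sentenac, C. Odic, M. Molina and V. Perchet. On preemption and learning in stochastic scheduling. *ICML*, 2023.
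- B. Moseley, H. Newman, K. Pruhs and R. Zhou. Robust Gittins for stochastic scheduling. *SIGMETRICS*, 2025.
- S. Ramakrishna, A. Harlev and Z. Scully. Empirical Gittins: M/G/1 scheduling from job size samples. *SIGMETRICS Perform. Eval. Rev.*, 2025.
- Z. Scully, I. Grosof and M. Harchol-Balter. The Gittins policy is nearly optimal in the M/G/k under extremely general conditions. *POMACS*, 2020.
- Z. Scully and M. Harchol-Balter. The Gittins policy in the M/G/1 queue. *WiOpt*, 2021.
- Z. Scully, M. Harchol-Balter and A. Scheller-Wolf. SOAP: one clean analysis of all age-based scheduling policies. *POMACS*, 2018.
- A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
- L. Weber, A. Bušić and J. Zhu. Reinforcement learning and regret bounds for admission control. *ICML*, 2024.
- J. Wellner. Limit theorems for the ratio of the empirical distribution function to the true distribution function. *Z. Wahrsch. Verw. Gebiete*, 1978.
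- V. Zhuang and Y. Sui. No-regret reinforcement learning with heavy-tailed rewards. *AISTATS*, 2021.

## A Proof of Theorem 1

### A.1 Preliminaries

**Overview of the proof.** We bound the response time of every policy from below, and compare this bound with an exact formula for Heavy-Gittins. The difference splits into three terms. Each is controlled by the fact that ages of high index must carry substantial completion probability (Lemma 1).

If $p>3/2$, replace it by $3/2$. The moment assumption still holds and $\alpha$ is unchanged. Put
$$\kappa=\frac2p-1,\qquad\theta=\frac1p-\frac14,\qquad M(b)=\int_0^bf,\qquad h(b)=\frac1{1-\lambda M(b)}.$$
Then $\theta\in[5/12,3/4)$ is the midpoint of $\kappa$ and $1/2$, and $1-\kappa=2\epsilon/(1+\epsilon)$. Also $1\le h\le h(\infty)=1/(1-\rho)$, and
$$h(b')-h(b)=\lambda h(b)h(b')\,\big(M(b')-M(b)\big).\tag{3}$$

**Stopping at a price.** For $\nu\ge0$, the function $\psi_\nu(b)=f(b)+\nu M(b)$ is lower semicontinuous on $[0,\infty]$. Let $\tau_\nu(a)$ be its smallest minimizer on $[a,\infty]$. Equivalently, $\tau_\nu(a)$ is the first $b\ge a$ with $I(b)\le\nu$. It is nondecreasing in $a$ and nonincreasing in $\nu$. Set
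$$y_\nu=\tau_\nu(0),\qquad G_\nu=\{a:I(a)>\nu\}=\{a:\tau_\nu(a)>a\}.$$
The set $G_\nu$ is a countable disjoint union of intervals. On each of them, $\tau_\nu$ equals the right endpoint.

The function $\nu\mapsto\min_{b\ge a}\{f(b)+\nu\int_a^bf\}$ is concave and Lipschitz, with supergradient $\int_a^{\tau_\nu(a)}f$. It vanishes at $0$ and, by right-continuity of $f$, tends to $f(a)$ at infinity. Hence
$$\int_0^\nu M(y_s)\,ds=\psi_\nu(y_\nu),\qquad \int_0^\infty\Big(\int_a^{\tau_s(a)}f\Big)ds=f(a).\tag{4}$$

We write $\hat M,\hat\psi,\hat\tau,\hat y,\hat G$ for the same objects built from $\hat f$. They have the same properties, and moreover $\hat y_\nu\le B$ and $\hat G_\nu\subseteq[0,B)$. Define the nonincreasing functions
$$A_\nu=\int_0^\infty\Big(\int_a^{\tau_\nu(a)}f\Big)da,\qquad \tilde A_\nu=\int_0^\infty\Big(\int_a^{\hat\tau_\nu(a)}f\Big)da.$$
Integrating the supergradient over $[\nu,\infty)$ and then over $a$ gives
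$$\Phi(\nu):=\int_\nu^\infty A_s\,ds=\int_0^\infty\big[\psi_\nu(a)-\psi_\nu(\tau_\nu(a))\big]da,\qquad \Phi(0)=\mathbb ES.\tag{5}$$

**Blocks.** The function $\hat f$ has finitely many jumps. Below $B$, the index $\hat I$ is right-continuous and increases between these jumps. Its running minimum $r(t)=\min_{a\le t}\hat I(a)$ therefore takes finitely many values
$$\nu_1>\dots>\nu_J>\nu_{J+1}=0.$$
It equals $\nu_j$ on a block $[b_{j-1},b_j)$, where $b_0=0$, $b_J=B$ and $b_{J+1}=\infty$. We have $\hat y_{\nu_j}=b_{j-1}$, and $r(t)>s$ exactly when $t<\hat y_s$. Write $h_j=h(b_j)$.

**Lemma 1.** *For $\vartheta\in(0,1]$ and $t,\nu\ge0$,*
$$\nu\int_{G_\nu\cap[t,\infty)}f^\vartheta\le\frac{f(t)^\vartheta}\vartheta,\qquad \nu\int_{\hat G_\nu\cap[t,\infty)}\hat f^\vartheta\le\frac{\hat f(t)^\vartheta}\vartheta,\qquad \int_t^\infty r\hat f^\vartheta\le\frac{\hat f(t)^\vartheta}\vartheta.$$
*The last inequality is an equality when $\vartheta=1$ and $t=b_{j-1}$.*

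*Proof.* First let $\vartheta=1$. On each interval of $G_\nu\cap[t,\infty)$, with endpoints $a<b$, we have $\psi_\nu(b)\le\psi_\nu(a)$. This says $\nu\int_a^bf\le f(a)-f(b)$. Summing proves the first inequality, and the second is identical. For the third, (4) gives
$$\int_t^\infty r\hat f=\int_0^\infty\Big(\int_t^{t\vee\hat y_s}\hat f\Big)ds\le\int_0^\infty\Big(\int_t^{\hat\tau_s(t)}\hat f\Big)ds=\hat f(t).$$
If $t=b_{j-1}$, then $t\vee\hat y_s=\hat\tau_s(t)$ for all $s$, so equality holds.

All three inequalities have the form $H(t):=\int_t^\infty ug\le g(t)$ for all $t$. It follows that $ug^\vartheta\le-H'H^{\vartheta-1}$ almost everywhere on $\{H>0\}$, while $ug=0$ almost everywhere on $\{H=0\}$. Integrating proves the general case. ∎

### A.2 Concentration of the truncated tail

Let $\zeta=\hat f-f$. For a sufficiently large $C$, define
$$\beta=\begin{cases}C\sqrt\gamma,&\kappa<1/2,\\ C\sqrt{\gamma\log(1/\gamma)},&\kappa=1/2,\\ C\gamma^{1-\theta},&\kappa>1/2,\end{cases}\qquad\qquad\varphi(a)=\beta f(a)^\theta .$$

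**Lemma 2.** *With probability at least $1-\delta$:*

1. *$f(a)\ge\gamma$ and $f(a)/2\le\hat f(a)\le3f(a)/2$ for all $a<B$;*
2. *$f(B)\le4\gamma$ and $B\le\sigma\gamma^{-1/p}$;*
3. *$|\zeta(a)|\le\varphi(a)$ for all $a$.*

*Proof.* If $\gamma=1/2$, then $B=0$ and the claims are immediate. Assume $\gamma=10\iota/n$.

By the quantile transform, $f_n(a)=U_n(f(a))$, where $U_n(q)$ is the fraction of $n$ independent uniform variables lying below $q$. The ratio $U_n(q)/q$ is a reverse martingale. The maximal Chernoff bound (Wellner, 1978) gives, for $\eta\le1/2$,
$$P\Big(\sup_{q\in[q_0,1]}|U_n(q)/q-1|>\eta\Big)\le2\exp(-2nq_0\eta^2/5).$$

Let $m=\lfloor\log_2(1/\gamma)\rfloor$ and $l_i=1+\min\{i,m-i\}$. For $0\le i\le m$, apply the bound with $q_0=2^i\gamma$ and $\eta=\frac12\sqrt{l_i2^{-i}}\le\frac12$. The total failure probability is at most $4\sum_{l\ge1}(\delta/8)^l\le\delta$. Outside this event, every $q\in[\gamma,1]$ satisfies $|U_n(q)-q|\le q/2$ and
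$$|U_n(q)-q|\le\sqrt{\gamma q\,\big(1+\min\{\log_2(q/\gamma),\log_2(2/q)\}\big)}\le\beta q^\theta.$$
The last step uses the second logarithm when $\theta<1/2$ and the first otherwise.

If $f(a)<\gamma$, then $f_n(a)\le U_n(\gamma)\le3\gamma/2$, so $a\ge B$. This proves claim 1, and claim 3 below $B$. If $f(B)>4\gamma$, then $f_n(B)>2\gamma$, contrary to (2). The bound on $B$ follows from claim 1 and Markov's inequality. Finally, for $a\ge B$ we have $|\zeta(a)|=f(a)\le(4\gamma)^{1-\theta}f(a)^\theta\le\varphi(a)$. ∎

On this event, Lemma 1 implies
$$\nu\int_{(G_\nu\cup\hat G_\nu)\cap[t,\infty)}\varphi\le C\varphi(t),\qquad\int_t^\infty r\varphi\le C\varphi(t).\tag{6}$$
Here we used that $\hat G_\nu$ and $r$ are supported on $[0,B)$, where $f\le2\hat f$, and that $\hat f\le3f/2$ everywhere.

### A.3 A lower bound for every policy

The next lemma is the work-integral argument of Scully et al. (2020) and Scully and Harchol-Balter (2021). We prove the version for one episode because Appendix C needs its remainder term.

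For a policy $\pi$, let
$$W_\nu(t)=\sum_{i\text{ present at }t}\big(S_i\wedge\tau_\nu(a_i(t))-a_i(t)\big),$$
where $S_i$ and $a_i(t)$ are the size and age of job $i$. Let $\chi_\nu(t)\in[0,1]$ be the total rate of service to jobs whose ages lie in $G_\nu$. Time integrals below run over one episode.

**Lemma 3.** *Let $L=\int_0^\infty A_\nu h(y_\nu)\,d\nu$. Every policy satisfies*
$$T(\pi)\ge L+(1-\rho)\,\mathbb E\int_0^\infty\!\!\int W_\nu(t)\,(1-\chi_\nu(t))\,dt\,d\nu.$$

*Proof.* The process $W_\nu$ decreases at rate $\chi_\nu$. It jumps when a job enters an interval of $G_\nu$, and the jump $X$ is the service that the job will receive in that interval. The jumps are summable, and $W_\nu$ is zero before and after the episode. The change-of-variables formula for $W_\nu^2$, with nonnegative cross terms discarded, gives
$$\int W_\nu\chi_\nu\,dt\ \ge\ \frac12\sum X^2+\sum_{\text{arrivals }i}(S_i\wedge y_\nu)\,W_\nu(t_i-).$$

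A job of size $S$ contributes $\int_0^S(S\wedge\tau_\nu(a)-a)\,da$ to the first term. This has mean $A_\nu$, so by Wald's identity the first term has mean $A_\nu/(1-\rho)$. By Poisson compensation, the second has mean $\lambda M(y_\nu)\,\mathbb E\int W_\nu\,dt$. Rearranging and using $h\ge1$,
$$\mathbb E\int W_\nu\,dt\ge\frac{A_\nu h(y_\nu)}{1-\rho}+\mathbb E\int W_\nu(1-\chi_\nu)\,dt.\tag{7}$$
This is also true, trivially, when the left side is infinite.

Given the observed history, a present job of age $a$ has the law of $S$ conditioned on $S>a$. Its expected contribution to $W_\nu$ is $f(a)^{-1}\int_a^{\tau_\nu(a)}f$, which integrates over $\nu$ to $1$ by (4). The integral over $\nu$ of the left side of (7) is therefore the expected time integral of the number of jobs present. This equals $T(\pi)/(1-\rho)$. ∎

### A.4 Response time of Heavy-Gittins

We use the SOAP formula with last-come first-served tie-breaking. In our notation it reads as follows.

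**Lemma 4** (Scully et al., 2018). *Let $\omega_x(a)=\min_{a\le b<x}\hat I(b)$ and $\hat y^+_\nu=\inf\{a:\hat I(a)<\nu\}$, with $\inf\emptyset=\infty$. Under $\hat\pi$, a job of size $x$ has mean response time*
$$\lambda\tilde A_{\omega_x(0)}\,h(\hat y_{\omega_x(0)})\,h(\hat y^+_{\omega_x(0)})+\int_0^xh(\hat y^+_{\omega_x(a)})\,da.$$

To match the usual statement, note that $2\tilde A_\nu$ is the sum, over intervals of $\hat G_\nu$, of the second moment of a job's service in that interval. Earlier arrivals delay the given job until their index is at most its worst index. Later arrivals delay it until their index is strictly below its worst future index.

We now average over $x$. We have $\omega_x(0)=\nu_j$ exactly when $b_{j-1}<x\le b_j$. Also
$$h(\hat y_\nu^+)=h(\infty)-\sum_{j=1}^{J+1}(h_j-h_{j-1})\mathbf 1\{\nu>\nu_j\},$$
and, for $a<x$, we have $\omega_x(a)>\nu_j$ exactly when $x\le\hat\tau_{\nu_j}(a)$. With $P_j=f(b_{j-1})-f(b_j)$, this yields
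$$T(\hat\pi)=\frac{\mathbb ES}{1-\rho}+\lambda\sum_jh_{j-1}h_j\tilde A_{\nu_j}P_j-\sum_j(h_j-h_{j-1})\int_0^\infty\big[f(a)-f(\hat\tau_{\nu_j}(a))\big]da.\tag{8}$$

Similarly, $h(\hat y_\nu)=h(\infty)-\sum_j(h_j-h_{j-1})\mathbf 1\{\nu\ge\nu_j\}$. Hence
$$\int_0^\infty A_\nu h(\hat y_\nu)\,d\nu=\frac{\mathbb ES}{1-\rho}-\sum_j(h_j-h_{j-1})\Phi(\nu_j).$$
Add and subtract this quantity in $T(\hat\pi)-L$, and use (3) and (5). We obtain the exact decomposition
$$T(\hat\pi)-L=D_1+D_2+D_3,\tag{9}$$
where
$$D_1=\sum_j(h_j-h_{j-1})\int_0^\infty\big[\psi_{\nu_j}(\hat\tau_{\nu_j}(a))-\psi_{\nu_j}(\tau_{\nu_j}(a))\big]da,$$
$$D_2=\sum_j\lambda h_{j-1}h_j\tilde A_{\nu_j}\Big(P_j-\nu_j\int_{b_{j-1}}^{b_j}f\Big),$$
$$D_3=\int_0^\infty\lambda A_\nu h(y_\nu)h(\hat y_\nu)\,\big(M(\hat y_\nu)-M(y_\nu)\big)\,d\nu.$$

### A.5 Consequences of the moment bound

For the rest of Appendix A, work on the event of Lemma 2. Define
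$$q_\nu=\min\big\{1,\max\{4\gamma,(3\sigma\nu)^p\}\big\}\in[\gamma,1],\qquad\nu_*=\frac{\gamma^{1/p}}\sigma,\qquad\Xi=1+\int_\gamma^1q^{\theta-\kappa-1}dq.$$

**Lemma 5.**

*(a) We have $f(y_\nu)\le(\sigma\nu)^p$. If $\hat y_\nu<B$, then $f(\hat y_\nu)\le(3\sigma\nu)^p$. In all cases, $f(y_\nu)\le q_\nu$ and $f(\hat y_\nu)\le q_\nu$.*

*(b) We have $\tilde A_\nu\le C\sigma^2q_\nu^{-\kappa}$ for all $\nu\ge0$, and $A_\nu\le C\sigma^2q_\nu^{-\kappa}$ for $\nu\ge\nu_*$.*

*Proof.* (a) Hölder's inequality gives
$$\int_a^\infty f\le\mathbb E[S\mathbf 1\{S>a\}]\le\sigma f(a)^{1-1/p}.\tag{10}$$
Since $\psi_\nu(y_\nu)\le\psi_\nu(\infty)$, we have $f(y_\nu)\le\nu\int_{y_\nu}^\infty f$. Together with (10), this proves the first claim. If $\hat y_\nu<B$, the same inequality for $\hat f$ and Lemma 2 give $f(\hat y_\nu)\le3\nu\int_{\hat y_\nu}^\infty f$, which proves the second. If $\hat y_\nu=B$, use $f(B)\le4\gamma$.

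(b) For $a\in G_\nu$ we have $\int_a^{\tau_\nu(a)}f\le f(a)/\nu$. Split the outer integral defining $A_\nu$ at $1/\nu$ and apply Lemma 1:
$$A_\nu\le\int_0^{1/\nu}\!\Big(\int_a^\infty f\Big)da+\frac{f(1/\nu)}{\nu^2}\le\mathbb E[S\min\{S,1/\nu\}]+\frac{f(1/\nu)}{\nu^2}\le2\sigma^2(\sigma\nu)^{-p\kappa}.$$
The same argument for $\hat f$, together with Lemma 2, gives $\tilde A_\nu\le6\sigma^2(\sigma\nu)^{-p\kappa}$. For $\nu\ge\nu_*$ we have $q_\nu\le6(\sigma\nu)^p$, which proves both bounds in that range. For $\nu<\nu_*$ we have $q_\nu\le6\gamma$ and
$$\tilde A_\nu\le\tilde A_0=\tfrac12\mathbb E(S\wedge B)^2\le\sigma^pB^{2-p}\le\sigma^2\gamma^{-\kappa}.\qquad∎$$

**Lemma 6.** *Let $\mu$ be a finite signed measure on $\mathcal N\subseteq[0,\infty)$, and let $w\ge0$ be nonincreasing on $\mathcal N$. Suppose that $w(\nu)\le c_1q_\nu^{-\kappa}$ and $\mu([0,\nu])\le c_2q_\nu^\theta$ for every $\nu\in\mathcal N$, where $c_1,c_2>0$. Then $\int w\,d\mu\le c_1c_2\Xi$.*

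*Proof.* Write $\int w\,d\mu=\int_0^\infty\mu(\{w>z\})\,dz$. The set $\{w>z\}$ is an initial segment of $\mathcal N$, and it is empty when $z\ge c_1\gamma^{-\kappa}$. Each of its points satisfies $q_\nu\le\min\{1,(c_1/z)^{1/\kappa}\}$. Therefore
$$\int w\,d\mu\le c_2\int_0^{c_1\gamma^{-\kappa}}\min\{1,(c_1/z)^{\theta/\kappa}\}\,dz\le c_1c_2\Xi.\qquad∎$$

### A.6 Bounding the three terms

**The term $D_1$, last block.** For $j=J+1$ the price is zero and the integrand is $f(a\vee B)$. Its integral is $\mathbb E[S\mathbf 1\{S>B\}]$. By (3), its coefficient is at most $\lambda(1-\rho)^{-2}\int_B^\infty f$. Applying (10) to both factors bounds the contribution by $\Lambda(4\gamma)^{1-\kappa}$. This is where the truncation bias is squared.

**The term $D_1$, other blocks.** Fix $j\le J$. Write $\nu=\nu_j$, $\tau=\tau_\nu(a)$ and $\hat\tau=\hat\tau_\nu(a)$. The integrand vanishes unless $a\in G_\nu\cup\hat G_\nu$. The interval between $\tau$ and $\hat\tau$ also lies in this union. Since $\hat\psi_\nu(\hat\tau)\le\hat\psi_\nu(\tau)$, inequality (6) and Lemma 5(a) give
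$$\psi_\nu(\hat\tau)-\psi_\nu(\tau)\le|\zeta(\tau)|+|\zeta(\hat\tau)|+\nu\int_{\tau\wedge\hat\tau}^{\tau\vee\hat\tau}|\zeta|\le C\varphi(\tau\wedge\hat\tau)\le C\min\{\beta q_\nu^\theta,\varphi(a)\}.$$

Use the first bound in the minimum for $a<1/\nu$. For $a\ge1/\nu$, use the second together with (6). Since $f(1/\nu)\le q_\nu$, the integral over $a$ is at most $C\beta q_\nu^\theta/\nu$.

For $t\in[b_{j-1},b_j)$, Lemmas 2 and 5(a) give $\gamma\le f(t)\le(3\sigma\nu)^p$. In particular $q_\nu\le C(\sigma\nu)^p$. As $p\theta-1=-p/4$,
$$q_\nu^\theta/\nu\le C\sigma(\sigma\nu)^{-p/4}\le C\sigma f(t)^{-1/4}.$$
By (3), these blocks together contribute at most
$$\frac{C\lambda\sigma\beta}{(1-\rho)^2}\int_0^Bf^{3/4}\le C\Lambda\beta\int_0^{\gamma^{-1/p}}\min\{1,s^{-3p/4}\}\,ds\le C\Lambda\beta\,\Xi.$$
The last step substitutes $q=s^{-p}$ and uses $\theta-\kappa=3/4-1/p$.

**The term $D_2$.** Let $\mu$ put mass $P_j-\nu_j\int_{b_{j-1}}^{b_j}f$ at $\nu_j$. Let $w(\nu_j)=\lambda h_{j-1}h_j\tilde A_{\nu_j}$. This weight is nonincreasing in $\nu_j$ and at most $C\Lambda q_{\nu_j}^{-\kappa}$. By the equality in Lemma 1 and by (6),
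$$\mu([0,\nu_j])=f(b_{j-1})-\int_{b_{j-1}}^\infty rf=-\zeta(b_{j-1})+\int_{b_{j-1}}^\infty r\zeta\le C\varphi(b_{j-1})\le C\beta q_{\nu_j}^\theta.$$
Lemma 6 gives $D_2\le C\Lambda\beta\,\Xi$.

**The term $D_3$.** Let $\mu$ have density $M(\hat y_\nu)-M(y_\nu)$. It is finite by (4) and $M(\hat y_\nu)\le2\hat M(\hat y_\nu)$. The weight $w(\nu)=\lambda A_\nu h(y_\nu)h(\hat y_\nu)$ is nonincreasing.

If $\nu<\nu_*$, then $f(y_\nu)<\gamma$. Hence $y_\nu\ge B\ge\hat y_\nu$, and the density is nonpositive. Replacing $w(\nu)$ by $w(\nu\vee\nu_*)$ therefore cannot decrease $D_3$. By Lemma 5(b), the new weight is at most $C\Lambda q_\nu^{-\kappa}$ everywhere.

Apply (4) to both $f$ and $\hat f$, and use $\hat\psi_\nu(\hat y_\nu)\le\hat\psi_\nu(y_\nu)$. This gives
$$\mu([0,\nu])\le(\hat\psi_\nu-\psi_\nu)(y_\nu)-\int_0^\nu(\hat M-M)(\hat y_s)\,ds=\zeta(y_\nu)+\int_0^\nu\Big(\int_{\hat y_s}^{y_\nu}\zeta\Big)ds,$$
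where the inner integral is oriented. For $s\le\nu$ we have $\hat y_s\ge\hat y_\nu$. By (6):

- values of $s$ with $\hat y_s\le y_\nu$ contribute at most $\nu\int_{G_\nu\cap[\hat y_\nu,\infty)}\varphi\le C\varphi(\hat y_\nu)$;
- the remaining values contribute at most $\int_{y_\nu}^\infty r\varphi\le C\varphi(y_\nu)$.

Thus $\mu([0,\nu])\le C\beta q_\nu^\theta$, and Lemma 6 gives $D_3\le C\Lambda\beta\,\Xi$.

**Combining the bounds.** By Lemma 3 and (9),
$$\Delta(\hat\pi)\le T(\hat\pi)-L\le C\Lambda\big(\beta\,\Xi+\gamma^{1-\kappa}\big).\tag{11}$$
We always have $\gamma^{1-\kappa}\le\gamma^\alpha$. For the other term there are three cases:

- If $\epsilon>1/3$, then $\theta>\kappa$, so $\beta\,\Xi\le C\sqrt\gamma$.
- If $\epsilon<1/3$, then $\theta<\kappa$, so $\beta\,\Xi\le C\gamma^{1-\theta}\gamma^{\theta-\kappa}=C\gamma^{\alpha}$.
- If $\epsilon=1/3$, then $\beta\,\Xi\le C\sqrt\gamma\log^{3/2}(1/\gamma)$.

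This proves Theorem 1, and Corollary 1 follows by solving for $n$. ∎

Letting $n\to\infty$ in (11) and using Lemma 3 also recovers the known identity $T^*=L$.

## B Proof of Theorem 2

Episodes are independent. If $\pi_k$ is the policy used in episode $k$, then
$$\mathrm{Reg}(K)=\frac1{1-\rho}\sum_{k=1}^K\mathbb E\,\Delta(\pi_k).\tag{12}$$

Formula (8) holds for every sample. Drop its nonpositive last term, and use $\tilde A_\nu\le B\,\mathbb ES$ and $T^*\ge\mathbb ES$. This gives the unconditional bound
$$\Delta(\hat\pi)\le\Lambda(1+B/\sigma).$$
In particular, $\Delta(\pi_1)\le\Lambda$.

Consider episode $k+1$. If $B>0$, then by (2) at least two of the $k$ samples are at least $B$. Hence $B^2\le\sum_{i\ne j}S_iS_j$, and $\mathbb EB^2\le k^2\sigma^2$. By Cauchy–Schwarz, the failure event of Theorem 1 contributes at most $\Lambda(\delta+k\sqrt\delta)\le2\Lambda/k$. For $\epsilon\neq1/3$, it follows that
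$$\mathbb E\,\Delta(\pi_{k+1})\le C\Lambda\left(\frac{\log(k+1)}k\right)^\alpha.$$
For $\epsilon=1/3$ there is an additional factor $\log^{3/2}(2k)$. Summing in (12) completes the proof. ∎

## C Proof of Theorem 3

### C.1 Construction

Here $p=1+\epsilon\in(1,2]$. Take $q\in(0,1/4]$ and $\eta\in(0,1/2]$, and set $x=q^{-1/p}\ge2$.

Under $F_\pm$, a job is *small*, of size $1$, with probability $1-q$. Otherwise it is *large*, of size $1+xZ$. The variable $Z$ has hazard rate $1$ on $[0,1)$ and $1\pm\eta$ on $[1,\infty)$.

The variable $Z$ is stochastically dominated by an exponential variable of mean $2$. Hence $\|S\|_p\le1+\sqrt8\le4$ and $\rho\le3/20$. The two laws differ only in their exponential tails, so
$$\mathrm{KL}(F_+\|F_-)=\frac qe\Big(\log\frac{1+\eta}{1-\eta}+\frac{1-\eta}{1+\eta}-1\Big)\le\frac qe\cdot\frac{4\eta^2}{1-\eta^2}\le2q\eta^2.\tag{13}$$

Write $\Delta_\pm$ for the excess response time under $F_\pm$.

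**Lemma 7.** *Every policy satisfies $\Delta_+(\pi)+\Delta_-(\pi)\ge c\,\eta\,q^{2\epsilon/(1+\epsilon)}$.*

*Proof.* Start an episode at time $0$. Let $E$ be the event that:

- the initial job, called job 1, is large with $Z\in[6,7]$;
- exactly one other large job, called job 2, arrives in $(0,5x]$, and it arrives in $[2x,3x]$ with $Z\in[1,2]$;
- at most $x/2$ small jobs arrive in $(0,5x]$.

These three conditions are independent. Since $qx\le1$, the first two have probabilities at least $cq$ and $cqx$. The third has probability at least $1/2$ by Markov's inequality. So $P_\pm(E)\ge cq^2x$.

On $E$, job 1 has age at least $3x/2\ge1+x$ at time $2x$. Its remaining size is at least $x$ until time $5x$. Let $E_+\subseteq E$ be the event that job 2 reaches age $1+x/2$ by time $5x$, and let $E_-=E\setminus E_+$. We bound the double integral in Lemma 3 on each event.

*Under $F_+$, on $E_+$.* For ages $a\ge1$, the ratio in (1) is an $f$-weighted average of the hazard rate. If $a\in[1,1+x/2]$, the ages beyond $1+x$ carry at most $2/3$ of the weight, because
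$$\int_{1+x}^\infty f\le xf(1+x)\le2\int_a^{1+x}f.$$
Hence $I(a)\le(1+2\eta/3)/x$ at these ages.

Take $\nu$ strictly between $(1+2\eta/3)/x$ and $(1+\eta)/x$. Job 2 receives $x/2$ units of service at ages outside $G_\nu$. Meanwhile job 1 has $\tau_\nu=\infty$, so $W_\nu\ge x$. The double integral is at least $\frac{\eta}{3x}\cdot x\cdot\frac x2=\eta x/6$.

*Under $F_-$, on $E_-$.* Take $\nu$ strictly between $(1-\eta)/x$ and $1/x$. The function $\psi_\nu$ rises by less than $1/2$ on $[0,1)$ and drops by at least $3/4$ at $1$. It then decreases until $1+x$ and increases afterwards. Thus $\tau_\nu(a)=a\vee(1+x)$.

During $[3x,5x]$, job 2 contributes at least $x/2$ to $W_\nu$. In this period, small jobs receive at most $x/2$ units of service and job 2 receives at most $1+x/2\le x$. Job 1, whose age is outside $G_\nu$, therefore receives at least $x/2$. The double integral is at least $\frac\eta x\cdot\frac x2\cdot\frac x2=\eta x/4$.

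Both $E_+$ and $E_-$ are determined by the policy's randomness and by the arrival times and sizes of jobs arriving up to time $5x$. On $E$, the likelihood ratio of these data involves only two values of $Z$, both in $[1,7]$. It is therefore bounded above and below by positive absolute constants. This gives
$$P_+(E_+)+P_-(E_-)\ge cP_+(E)\ge cq^2x.$$
Since $T^*=L$, Lemma 3 yields $\Delta_+(\pi)+\Delta_-(\pi)\ge c\eta(qx)^2$, which is the claim. ∎

### C.2 Reduction to testing

Given $t\in(0,1/16]$, choose
$$(q,\eta)=\begin{cases}(4t,\ 1/2),&\epsilon\le1/3,\\ (1/4,\ 2\sqrt t),&\epsilon>1/3.\end{cases}$$
In both cases $q\eta^2=t$. By Lemma 7, there is an absolute $c_0>0$ such that $\Delta_+(\pi)+\Delta_-(\pi)\ge2c_0t^\alpha$ for all $\pi$.

Suppose that $\pi$ is chosen from data whose two laws have divergence at most $D$. The Bretagnolle–Huber inequality (Tsybakov, 2009) states that $P_+(\mathcal A)+P_-(\mathcal A^c)\ge\frac12e^{-D}$ for every event $\mathcal A$. Taking $\mathcal A=\{\Delta_+(\pi)\ge c_0t^\alpha\}$ gives
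$$P_+\big(\Delta_+(\pi)\ge c_0t^\alpha\big)+P_-\big(\Delta_-(\pi)\ge c_0t^\alpha\big)\ge\tfrac12e^{-D}.\tag{14}$$

**Part (a).** Let $t=\min\{1/16,\ \log(1/(4\delta))/(4n)\}$. By (13), we may take $D=2nt$. One of the probabilities in (14) is then at least $\frac14\sqrt{4\delta}>\delta$. Since $\delta\le1/8$, we also have $t\ge c\min\{1,\iota/n\}$.

**Part (b).** Let $t=1/(16K)$. Conditional on the earlier episodes and its past randomness, an online learner acts in episode $k$ as some policy $\pi_k$. By Wald's identity and (13), the earlier episodes have divergence at most $2tK/(1-\rho)\le1$. Hence (14) gives
$$\mathbb E_+\Delta_+(\pi_k)+\mathbb E_-\Delta_-(\pi_k)\ge cK^{-\alpha}\qquad\text{for every }k\le K.$$
Summing with (12), one of the two distributions has $\mathrm{Reg}(K)\ge cK^{1-\alpha}$. ∎
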